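\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Disturbance-Affine Distributionally Robust MPC:\\
Reformulation and Feasible Sets by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the Disturbance-Affine Distributionally Robust (DA-DR) Model Predictive Control (MPC) scheme of Chen and Doerschel. The system is linear, the disturbances lie in a compact polytope, and the ambiguity set is a $1$-Wasserstein ball, with $L_1$ cost, around an empirical distribution. We first give a short proof that the worst-case Conditional Value-at-Risk constraint of this scheme is equivalent to a system of linear inequalities. The proof applies finite linear programming duality once. It needs no minimax theorem, no Wasserstein duality theorem and no topology on measures. We then show by substitution, with no strict feasibility assumption, that the initial feasible set contains that of every fixed-gain tube controller subject to the same constraints. Finally, a scalar example shows that two conditions omitted from the originally displayed inequalities are necessary.
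\end{abstract}

\section{Introduction}
A predictive controller usually knows its disturbances only through a support set and a few samples. Enforcing the state constraints on the whole support wastes performance, while enforcing them on the samples alone gives little protection. Distributionally Robust Optimization takes a middle course and bounds the risk of violation under all distributions near the empirical one, often in the Wasserstein distance \cite{MK}. This approach has been combined with tube-based MPC \cite{AFLD} and with affine policies \cite{ZRP}.

Chen and Doerschel \cite{CD} pair it with disturbance-affine feedback and a Conditional Value-at-Risk (CVaR) constraint. Their controller rests on an exact reformulation of this constraint as linear inequalities \cite[Proposition~4]{CD}. Their comparison theorem \cite[Section~6.3]{CD} states that, under strict feasibility, the resulting problem has an initial feasible set at least as large as that of tube-based MPC.

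Their proof of the reformulation takes the same route as that of Hota, Cherukuri and Lygeros \cite[Lemma~IV.2, Propositions~IV.3 and~V.1]{HCL}. It has four duality steps:
\begin{enumerate}
\item a stochastic minimax theorem \cite{SK}, which requires weak compactness of the ball and attainment in the CVaR threshold;
\item Wasserstein strong duality \cite{GK};
\item a second minimax exchange, for the dual norm;
\item linear programming duality, for the support.
\end{enumerate}
Zhang, Yang and Gao \cite{ZYG} give a short and very general proof of step~2 by Legendre transforms, and treat the CVaR threshold by an additional argument. Zhen, Kuhn and Wiesemann \cite{ZKW} evaluate worst-case expectations through a pair of finite convex programs, without semi-infinite duality. Applied at a fixed threshold, a result on expectations still leaves step~1 to be done.

In this note, one linear program and its dual replace all four steps. The point is to keep the threshold among the variables of the program. Its dual constraint says that the transported mass equals the risk level $\alpha$. The threshold then cancels from the lower bound, so one explicit distribution serves for all thresholds and nothing has to be exchanged. Several ingredients are borrowed. The construction of extremal distributions from masses and displacements is due to Mohajerin Esfahani and Kuhn \cite{MK}, and the use of a finite dual pair in place of infinite-dimensional duality follows \cite{ZKW}. Transport of a prescribed fraction of the mass appears in \cite{EM} for conditional expectations, and in \cite{KSW} for the CVaR of a linear loss without support constraints.

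We then prove the comparison theorem without its strict feasibility hypothesis. That tube policies are special disturbance-affine policies is well known \cite{GKM} and is observed in \cite{CD}. We claim no novelty for it, and only show that it suffices. The proof in \cite{CD} also studies, by set-valued analysis, how the feasible volume depends on the feedback. For a polyhedral terminal set we recover these statements from the linear inequalities. The recursive feasibility and stability claims of \cite{CD} are neither used nor treated here.

\section{Preliminaries}
\subsection{Notation}
Inequalities between vectors hold componentwise, $\mathbf{1}$ is a vector of ones, and $(y)_+:=\max\{y,0\}$. We write $\otimes$ for the Kronecker product, $\delta_\xi$ for the unit mass at $\xi$, and $\operatorname{vol}$ for Lebesgue measure. A polyhedron is the solution set of finitely many non-strict linear inequalities.

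\subsection{Wasserstein Ball and CVaR}
Let $\mathcal{K}$ be a compact subset of a Euclidean space, and let $\hat{\mathbb{P}}_N:=\frac1N\sum_{i=1}^N\delta_{\hat\w_i}$ with samples $\hat\w_i\in\mathcal{K}$. A distribution means a Borel probability measure on $\mathcal{K}$. A transport plan starting from $\hat{\mathbb{P}}_N$ is described by its conditional distributions $\nu_i$ given $\hat\w_i$. The $1$-Wasserstein distance with $L_1$ cost is therefore
\begin{equation}\label{W}
W(\nu,\hat{\mathbb{P}}_N)=\inf\Big\{\frac1N\sum_{i}\mathbb{E}_{\nu_i}\|\w-\hat\w_i\|_1:\ \nu=\frac1N\sum_i\nu_i\Big\}.
\end{equation}
The ambiguity set is $\mathcal{B}_\epsilon:=\{\nu:W(\nu,\hat{\mathbb{P}}_N)\le\epsilon\}$. For a continuous function $g$ and $\alpha\in(0,1]$, the CVaR \cite{RU} is given by
\begin{equation}\label{cvar}
\alpha\,\CVaR^\nu_\alpha(g)=\inf_{\tau\in\mathbb{R}}\big\{\mathbb{E}_\nu[(g+\tau)_+]-\alpha\tau\big\}.
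\end{equation}

\subsection{Linear Programming}
We use two textbook facts \cite[Chapters~7 and~12]{Sch}. The second is needed only in Proposition~\ref{volume}.
\begin{thm}\label{LP}
(a) If a finite linear program and its dual are both feasible, then both have optimal solutions and their optimal values agree.
(b) A coordinate projection of a polyhedron is a polyhedron.
\end{thm}

\section{Problem Formulation}
As in \cite{CD}, the predictions over a horizon $N_h$ obey
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_0=x,
\end{equation}
where $w_k$ lies in a nonempty compact polytope $\mathcal{W}=\{w:Hw\le h\}$. The stacked disturbance $\w=(w_0,\dots,w_{N_h-1})$ ranges over
\[
\mathcal{K}:=\mathcal{W}^{N_h}=\{\w:\mathbf{H}\w\le\mathbf{h}\},\qquad \mathbf{H}:=I\otimes H,\quad \mathbf{h}:=\mathbf{1}\otimes h.
\]
The inputs and the terminal state are subject to the hard constraints
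\begin{equation}\label{hard}
u_0,\dots,u_{N_h-1}\in\mathcal{U},\qquad x_{N_h}\in\mathcal{X}_f\qquad\text{for all }\w\in\mathcal{K},
\end{equation}
where $\mathcal{U}$ is a polyhedron. No invariance property of the terminal set $\mathcal{X}_f$ will be needed.

The state constraints $Fx_k\le f$ are soft. Stack them as $\mathbf{F}\mathbf{x}\le\mathbf{f}$, with $\mathbf{x}=(x_1,\dots,x_{N_h})$ and rows $j=1,\dots,m$, and put $g:=\max_j(\mathbf{F}_j\mathbf{x}-\mathbf{f}_j)$. The controller imposes
\begin{equation}\label{risk}
\sup_{\nu\in\mathcal{B}_\epsilon}\CVaR_\alpha^\nu(g)\le0 .
\end{equation}

\section{Disturbance-Affine and Tube-based Strategies}
A disturbance-affine strategy has the form
\begin{equation}\label{DA}
u_k=c_k+\sum_{l<k}K_{l,k}w_l,\qquad\text{or, stacked,}\qquad \mathbf{u}=\mathbf{c}+\mathbf{K}\w .
\end{equation}
The vector $\bv$ lists the entries of the blocks $K_{l,k}$. With the matrices given in the Appendix, $\mathbf{x}=L_xx+L_u\mathbf{u}+L_w\w$. Hence $g=\max_jg_j$, where
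\begin{equation}\label{g}
g_j(\w)=a_j^\T\w+b_j,\qquad a_j^\T=\mathbf{F}_j(L_u\mathbf{K}+L_w),\qquad b_j=\mathbf{F}_j(L_xx+L_u\mathbf{c})-\mathbf{f}_j .
\end{equation}
Both $a_j$ and $b_j$ are affine in $(x,\mathbf{c},\bv)$.

A tube-based strategy fixes a gain $\hat K$ beforehand and optimizes over $\mathbf{c}$ only:
\begin{equation}\label{tube}
u_k=c_k+\hat K(x_k-z_k),\qquad z_{k+1}=Az_k+Bc_k,\qquad z_0=x .
\end{equation}

\section{Chance Constraint Reformulation}
Let $r_i:=\mathbf{h}-\mathbf{H}\hat\w_i\ge0$ be the slack of the $i$-th sample. The following is Proposition~4 of \cite{CD}; see Remark~\ref{reading} for its displayed form there.

\begin{thm}\label{main}
Let $\mathcal{K}=\{\w:\mathbf{H}\w\le\mathbf{h}\}$ be compact and contain the samples. Let $g=\max_{1\le j\le m}g_j$ with $g_j(\w)=a_j^\T\w+b_j$, and let $\alpha\in(0,1]$ and $\epsilon\ge0$. Then \eqref{risk} holds if and only if there are $t\in\mathbb{R}$, scalars $\lambda,s_i$ and vectors $n_{ji}$ such that, for all $i$ and $j$,
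\begin{subequations}\label{primal}
\begin{gather}
g_j(\hat\w_i)+r_i^\T n_{ji}+t\le s_i,\label{pa}\\
-\lambda\mathbf{1}\le a_j-\mathbf{H}^\T n_{ji}\le\lambda\mathbf{1},\label{pb}\\
\lambda\ge0,\qquad s_i\ge0,\qquad n_{ji}\ge0,\label{pc}
\end{gather}
\end{subequations}
and
\begin{equation}\label{J}
J:=\lambda\epsilon+\frac1N\sum_is_i-\alpha t\le0 .
\end{equation}
More precisely, $\alpha\max_{\nu\in\mathcal{B}_\epsilon}\CVaR^\nu_\alpha(g)$ equals the minimum of $J$ subject to \eqref{primal}, and both extrema are attained.
\end{thm}

\begin{proof}
The dual of the linear program of minimizing $J$ subject to \eqref{primal} is
\begin{equation}\label{dual}
\begin{aligned}
\max_{p\ge0,\;q}\quad&\sum_{i,j}\big(p_{ji}\,g_j(\hat\w_i)+a_j^\T q_{ji}\big)\\
\text{s.t.}\quad&\sum_{i,j}p_{ji}=\alpha,\qquad\sum_jp_{ji}\le\frac1N,\qquad\sum_{i,j}\|q_{ji}\|_1\le\epsilon,\qquad\mathbf{H}q_{ji}\le p_{ji}r_i .
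\end{aligned}
\end{equation}
The four constraints correspond to $t$, $s_i$, $\lambda$ and $n_{ji}$, as the Lagrangian in the Appendix shows. The primal is feasible, with $t=0$, $n_{ji}=0$ and large $\lambda,s_i$. So is the dual, with $p_{ji}=\alpha/(Nm)$ and $q_{ji}=0$. By Theorem~\ref{LP}(a), we may fix optimal solutions of both, with common value $J^*$.

\emph{The primal solution bounds every distribution.} For $\w\in\mathcal{K}$ we have $\mathbf{H}(\w-\hat\w_i)\le r_i$, so \eqref{primal} gives
\begin{align*}
g_j(\w)+t&=g_j(\hat\w_i)+t+n_{ji}^\T\mathbf{H}(\w-\hat\w_i)+(a_j-\mathbf{H}^\T n_{ji})^\T(\w-\hat\w_i)\\
&\le s_i+\lambda\|\w-\hat\w_i\|_1 .
\end{align*}
The last expression is nonnegative and independent of $j$, so it also bounds $(g(\w)+t)_+$. Integrate against $\nu_i$, average over $i$, and take the infimum in \eqref{W}. This yields
\begin{equation}\label{upper}
\mathbb{E}_\nu[(g+t)_+]-\alpha t\le\frac1N\sum_is_i+\lambda\epsilon-\alpha t=J^*\qquad\text{for all }\nu\in\mathcal{B}_\epsilon .
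\end{equation}

\emph{The dual solution gives a distribution attaining the bound.} If $p_{ji}=0$, then $\mathbf{H}q_{ji}\le0$, which forces $q_{ji}=0$ because $\mathcal{K}$ contains no ray. Discard these pairs. For each remaining pair, move mass $p_{ji}$ from $\hat\w_i$ to
\[
\w_{ji}:=\hat\w_i+q_{ji}/p_{ji},
\]
and leave the rest of $\hat{\mathbb{P}}_N$ in place. The last three constraints of \eqref{dual} say that this mass is available, that the cost is at most $\epsilon$, and that $\w_{ji}\in\mathcal{K}$. The result is thus a distribution $\nu^*\in\mathcal{B}_\epsilon$. Counting only the moved mass, whose total is $\alpha$, we get
\begin{equation}\label{lower}
\mathbb{E}_{\nu^*}[(g+\tau)_+]-\alpha\tau\ge\sum_{i,j}p_{ji}\big(g_j(\w_{ji})+\tau\big)-\alpha\tau=J^*\qquad\text{for all }\tau\in\mathbb{R}.
\end{equation}
By \eqref{cvar}, \eqref{upper} and \eqref{lower}, we have $\alpha\,\CVaR_\alpha^\nu(g)\le J^*$ on $\mathcal{B}_\epsilon$, with equality at $\nu^*$.
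\end{proof}

By \eqref{g}, the inequalities \eqref{primal} and \eqref{J} are jointly linear in $(x,\mathbf{c},\bv)$ and the auxiliary variables. Moreover, \eqref{upper} and \eqref{lower} exhibit $(t,\nu^*)$ as a saddle point. The exchange of supremum and infimum in \cite[Lemma~3]{CD} is therefore a by-product of the proof.

\begin{rem}\label{reading}
Display (25) of \cite{CD} omits $s_i\ge0$ and the left inequality of \eqref{pb}. Both occur in the proof given there, and Section~\ref{example} shows that the equivalence fails without either one.

Also, definition (1) of \cite{CD}, read literally, admits only distributions whose support is all of $\mathcal{K}$. For $\epsilon>0$, as assumed there, this does not change the supremum in \eqref{risk}. Indeed, mixing $\hat{\mathbb{P}}_N$ with a little of any distribution of full support gives some $\mu\in\mathcal{B}_\epsilon$ of full support. The ball is convex by \eqref{W}, and CVaR is concave in $\nu$ by \eqref{cvar}. Hence $(1-\theta)\nu^*+\theta\mu$ approaches the maximal value as $\theta\downarrow0$.
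\end{rem}

\section{Properties of the Initial Feasible Set}
Let $\mathcal{F}(\bv)$ be the set of initial states $x$ for which \eqref{hard}, \eqref{primal} and \eqref{J} can be satisfied by a strategy \eqref{DA} with feedback $\bv$. Since DA-DR MPC optimizes over $\bv$, its initial feasible set is $\mathcal{F}_{\mathrm{DA}}=\bigcup_\bv\mathcal{F}(\bv)$. Let $\mathcal{F}_{\mathrm{tube}}(\hat K)$ be the set of $x$ for which some strategy \eqref{tube} satisfies \eqref{hard} and \eqref{risk}.

\subsection{Comparison of DA-DR MPC and Tube-based MPC}
The next result is the comparison theorem of \cite{CD}, without the requirement of a strictly feasible point.

\begin{thm}\label{compare}
In the setting of Theorem~\ref{main}, let the two controllers share the horizon, the constraints and the ambiguity set. Then $\mathcal{F}_{\mathrm{tube}}(\hat K)\subseteq\mathcal{F}_{\mathrm{DA}}$ for every gain $\hat K$.
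\end{thm}

\begin{proof}
Under \eqref{tube}, the error $e_k:=x_k-z_k$ satisfies $e_0=0$ and $e_{k+1}=(A+B\hat K)e_k+Dw_k$. Thus
\[
u_k=c_k+\sum_{l<k}\hat K(A+B\hat K)^{k-1-l}Dw_l ,
\]
which is \eqref{DA} for a particular feedback $\hat\bv$. The two strategies produce the same inputs and states for every $\w$. By Theorem~\ref{main}, $\mathcal{F}_{\mathrm{tube}}(\hat K)=\mathcal{F}(\hat\bv)\subseteq\mathcal{F}_{\mathrm{DA}}$.
\end{proof}

The same argument applies if further constraints on the predicted inputs and states are imposed on both controllers.

\subsection{Dependence of the Volume on the Feedback}
The proof in \cite{CD} also asserts that $\operatorname{vol}\mathcal{F}(\bv)$ is continuous at strictly feasible $\bv$ and attains a maximum. Theorem~\ref{compare} does not need this, but it too has a short proof, valid on all of $\mathcal{V}:=\{\bv:\mathcal{F}(\bv)\neq\emptyset\}$.

\begin{prop}\label{volume}
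Suppose that $\mathcal{X}_f$ is a polyhedron, and let $\mathcal{S}$ be a bounded measurable set of states. Then $\bv\mapsto\operatorname{vol}(\mathcal{F}(\bv)\cap\mathcal{S})$ is continuous on $\mathcal{V}$. If also $\mathcal{U}$ is bounded, $\mathcal{W}$ has an interior point and $\mathcal{V}\ne\emptyset$, then $\mathcal{V}$ is compact and this function attains its maximum.
\end{prop}

\begin{proof}
It suffices to impose \eqref{hard} at the vertices of $\mathcal{K}$, so the constraints form a finite linear system. By Theorem~\ref{LP}(b), $\mathcal{V}$ and $\mathcal{F}_{\mathrm{DA}}$ are polyhedra, and
\[
\mathcal{F}(\bv)=\{x:Mx+E\bv\le d\}
\]
for some $M$, $E$ and $d$. Rows with $M_l=0$ hold for every $\bv\in\mathcal{V}$ and can be dropped. Fix $\bar\bv\in\mathcal{V}$. The hyperplanes $\{x:M_lx+E_l\bar\bv=d_l\}$ of the other rows form a null set. For $x$ outside it, the indicator of $\mathcal{F}(\bv)$ at $x$ is constant for $\bv\in\mathcal{V}$ near $\bar\bv$. Dominated convergence on $\mathcal{S}$ gives continuity.

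Under the additional assumptions, $\mathbf{K}(\w-\w')$ is a difference of two points of $\mathcal{U}^{N_h}$ for all $\w,\w'\in\mathcal{K}$ and $\bv\in\mathcal{V}$, and hence is uniformly bounded. The differences $\w-\w'$ cover a ball around the origin. So the closed set $\mathcal{V}$ is bounded, and the maximum exists.
\end{proof}

When $\mathcal{F}_{\mathrm{DA}}$ is bounded, as it is taken to be in \cite{CD}, the choice $\mathcal{S}=\mathcal{F}_{\mathrm{DA}}$ gives these conclusions for $\operatorname{vol}\mathcal{F}(\bv)$ itself.

\section{Illustrative Example}\label{example}
Take $\mathcal{K}=[-1,1]$, one sample at $0$, a level $\alpha\in(0,1)$, and $g(w)=b-w$. In \eqref{dual} we must have $p=\alpha$ and $|q|\le\min\{\epsilon,\alpha\}$, and the objective is $\alpha b-q$. The worst distribution thus moves mass $\alpha$ to the left until the budget or the support stops it, and \eqref{risk} reads
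\[
b+\min\{\epsilon/\alpha,1\}\le0 .
\]
Suppose that $s\ge0$ is dropped. Then $n=0$, $\lambda=1$ and $s=b+t$ give $J=\epsilon+b+(1-\alpha)t$, which is negative for very negative $t$. Every $b$ would be accepted. Suppose instead that the left inequality of \eqref{pb} is dropped. Then $b=0$ would be accepted with all auxiliary variables equal to zero, although it violates \eqref{risk} for every $\epsilon>0$.

\section{Conclusion}
For compact polytopic support and an empirical $1$-Wasserstein ball with $L_1$ cost, the CVaR constraint of DA-DR MPC is settled by one pair of dual linear programs. The primal solution bounds the risk over the ball, and the dual solution transports mass $\alpha$ so as to attain that bound. The comparison with fixed-gain tube controllers then follows by substitution, without strict feasibility. The argument relies on the polyhedral data and the finite sample, so it does not replace the general duality theorems of \cite{GK,ZYG} outside this setting.

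\appendix
\section{Appendix}
\subsection{Matrices in Equation~\eqref{g}}
For $1\le k\le N_h$ and $0\le l<N_h$, block $k$ of $L_x$ is $A^k$. Blocks $(k,l)$ of $L_u$ and $L_w$ are $A^{k-1-l}B$ and $A^{k-1-l}D$ if $l<k$, and zero otherwise.

\subsection{Derivation of Equation~\eqref{dual}}
Attach multipliers $p_{ji}\ge0$ to \eqref{pa}, and $q_{ji}^+,q_{ji}^-\ge0$ to the right and left inequalities of \eqref{pb}. With $q_{ji}:=q_{ji}^+-q_{ji}^-$, the Lagrangian is
\begin{align*}
&\sum_{i,j}\big(p_{ji}\,g_j(\hat\w_i)+a_j^\T q_{ji}\big)
+t\Big(\sum_{i,j}p_{ji}-\alpha\Big)
+\sum_is_i\Big(\frac1N-\sum_jp_{ji}\Big)\\
&\qquad+\lambda\Big(\epsilon-\sum_{i,j}\mathbf{1}^\T(q_{ji}^++q_{ji}^-)\Big)
+\sum_{i,j}n_{ji}^\T\big(p_{ji}r_i-\mathbf{H}q_{ji}\big).
\end{align*}
Dual feasibility means that the coefficient of the free variable $t$ vanishes and that those of $s_i$, $\lambda$ and $n_{ji}$ are nonnegative. For given $q_{ji}$, the least value of $\mathbf{1}^\T(q_{ji}^++q_{ji}^-)$ is $\|q_{ji}\|_1$. This gives \eqref{dual}.

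\end{document}
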